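# Linear Transformers of Logarithmic Depth Are Optimal Robust In-Context Learners for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear transformer of fixed depth can asymptotically reach the robust Bayes error on every rotation of a Gaussian mixture in $\mathbb R^d$, using only clean demonstrations. The known construction spends one layer per dimension of a Krylov subspace, which is $d$ layers for almost every mixture. We ask how many layers are needed and show that, for almost every mixture, the answer is $\Theta(\log d)$. The upper bound holds for every mixture and in the unmodified architecture, with one head per layer, no padding and no feed-forward blocks. It rests on a direct solver: $O(\log d)$ such layers approximate the least-squares direction to any accuracy and at any condition number. The weights depend on these two quantities, but the depth does not. The scalar weights of the known construction and of GD++ need exponentially more layers. With up to $(d-3)/2$ layers, they can remain at chance level on tasks whose robust Bayes error is nearly zero. We also show that adversarial training with the zero-one loss is consistent at logarithmic depth.

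## 1 Introduction

In-context learning is usually explained by identifying layers with iterations of an optimizer (von Oswald et al., 2023; Ahn et al., 2023). On this view, depth buys accuracy. Even second-order constructions use more layers as the data become ill-conditioned or the target error shrinks (Fu et al., 2024; Vladymyrov et al., 2024).

Kumano (2026) studied a setting in which finite depth leaves no approximation error. The tasks are the rotations of a Gaussian mixture with mean $\mu$ and covariance $\Sigma$, and an adversary perturbs the query. A linear transformer reaches the robust Bayes error on all these tasks once its depth is at least
$$r=\dim\operatorname{span}(\mu,\Sigma\mu,\Sigma^2\mu,\dots).$$
The construction treats one eigenvalue per layer, and the condition is only claimed to be sufficient. For almost every mixture $r=d$, so the network is as deep as its input is wide. This leads to our question: *What is the least depth at which linear transformers are robust Bayes optimal across tasks?*

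Two simple counts suggest different answers. The degree of the output triples with each layer, which leaves room for logarithmic depth. However, the usual scalar weights supply only two free numbers per layer, and $r$ eigenvalues must be fitted. Fast parallel linear algebra does not settle the matter, because it needs working memory and identity matrices. The architecture provides neither: all $d+1$ coordinates of a token hold data, and every product passes through an unknown Gram matrix.

We show that the degree count gives the right order. Our results are as follows.

- For every mixture and every admissible attack radius, $O(\log d)$ layers attain excess robust error $O(1/N)$ from $N$ demonstrations, uniformly over tasks. At least $\log_3(2r+1)$ layers are necessary.
- The same architecture approximates the least-squares direction arbitrarily well with $O(\log d)$ layers, whatever the condition number.
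- The scalar weight family of the earlier construction needs more than $(d-3)/2$ layers for almost every mixture.

## 2 Related Work

**Depth of in-context solvers.** For condition number $\kappa$ and accuracy $\eta$, transformers can solve least squares with $O(\log\kappa+\log\log(1/\eta))$ layers (Fu et al., 2024). Vladymyrov et al. (2024) proved this bound for GD++ (von Oswald et al., 2023), which runs in the architecture studied here. Gatmiry et al. (2024) proved that $\Omega(\log\kappa)$ layers are necessary to predict the regression value. Implementations of closed-form solvers use extra coordinates, together with layer normalization or ReLU networks for division (Akyürek et al., 2023; Hagiwara, 2025).

**Polynomials computed by linear attention.** Degree growth is a standard source of depth lower bounds (Gatmiry et al., 2024; Zhao et al., 2026). Li et al. (2025) observed that scalar weights produce matrix polynomials of exponential degree whose coefficients form a family of dimension at most $2L$. Our two lower bounds build on these observations.

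**Parallel and catalytic computation.** Csanky (1976) gave the first polylogarithmic-time matrix inversion, and Villard (2026) recently computed determinants without division in matrix multiplication time. Our reduction to a Toeplitz system follows Wiedemann (1986) and Kaltofen and Pan (1991), with the Krylov doubling of Keller-Gehrig (1985). We also use Graeffe's root squaring, approximate algorithms in the sense of Bini (1980), and graphs with unique paths built from convexity (Behrend, 1946; Hesse, 2003). Our use of occupied memory adapts uncomputation (Bennett, 1973), catalytic computation (Ben-Or and Cleve, 1992; Buhrman et al., 2014) and reversible coupling layers (Gomez et al., 2017).

## 3 Theoretical Results

**Notation.** Throughout, $d\ge2$ and $n=d+1$. We write $\mathcal O(d)$ for the orthogonal group, $\Phi$ for the standard normal distribution function, and $\operatorname{dir}(v)=v/\|v\|_2$. The feature and label projectors are $\Pi_x=\operatorname{diag}(I_d,0)$ and $\Pi_y=I_n-\Pi_x$. We set $\mathcal K_j(S,m)=\operatorname{span}(m,Sm,\dots,S^{j-1}m)$ and $r=\dim\mathcal K_d(\Sigma,\mu)$.

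### 3.1 Problem Setting

The tasks and the architecture are those of Kumano (2026).

**Tasks.** A task is a matrix $U\in\mathcal O(d)$. Its samples are $x=yUa$, where $y$ is uniform on $\{\pm1\}$ and $a\sim\mathcal N(\mu,\Sigma)$ is independent of $y$. The robust error of a predictor $g$ is
$$\mathcal E_{\epsilon,U}(g)=\mathbb P\Big(\inf_{\|\Delta\|_2\le\epsilon\sqrt d}\,y\,g(x+\Delta)\le0\Big).$$
Its infimum over measurable $g$ is the robust Bayes error $\mathcal E^\star$, which does not depend on $U$.

**Assumption 3.1.** $\Sigma\succ0$ and $0\le\epsilon\sqrt d<\|\mu\|_2$.

**Linear transformer.** The columns of $Z^{(0)}\in\mathbb R^{n\times(N+1)}$ are $N$ independent clean demonstrations $(x_i;y_i)$, followed by the query $(z;0)$. Given weights $\Theta=(P_\ell,Q_\ell)_{\ell\le L}$ with $P_\ell,Q_\ell\in\mathbb R^{n\times n}$, layer $\ell$ performs
$$Z\leftarrow Z+\tfrac1N P_\ell Z\operatorname{diag}(I_N,0)Z^\top Q_\ell Z.$$
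The prediction is the bottom-right entry of the final $Z$.

**Effective direction.** The demonstrations enter only through their second-moment matrix
$$G=\begin{bmatrix}S&m\\m^\top&1\end{bmatrix},$$
which we call the context matrix. After $\ell$ layers, $Z=A^{(\ell)}Z^{(0)}$, where
$$A^{(0)}=I_n,\qquad A^{(\ell)}=\big(I_n+P_\ell A^{(\ell-1)}GA^{(\ell-1)\top}Q_\ell\big)A^{(\ell-1)}.\tag{1}$$
The prediction is therefore $\theta_\Theta(G)^\top z$, where $\theta_\Theta(G)$ consists of the first $d$ entries of the last row of $A^{(L)}$.

Put $G^U=\operatorname{diag}(U,1)\,G\operatorname{diag}(U^\top,1)$, and let $G_N$ be the context matrix of the task $I_d$. The context matrix of task $U$ is distributed as $G_N^U$. The mean $G_\star$ of $G_N$ is positive definite, with blocks $S_\star=\Sigma+\mu\mu^\top$ and $\mu$, and $\mathbb E\|G_N-G_\star\|_{\rm F}^2=O(1/N)$.

**Robust Bayes classifier.** Define $\psi(0)=1$ and, for $h\ne0$,
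$$\psi(h)=\Phi\Big(-\frac{\mu^\top h-\epsilon\sqrt d\,\|h\|_2}{\sqrt{h^\top\Sigma h}}\Big).$$
There is a unique $\tau\ge0$ for which $h_\tau=(\Sigma+\tau I_d)^{-1}\mu$ satisfies $\tau\|h_\tau\|_2=\epsilon\sqrt d$. We use three known facts (Kumano, 2026, Lemmas 3.3 and B.4; see also Bhagoji et al., 2019; Dan et al., 2020).

- **(F1)** The robust error of $z\mapsto\theta^\top z$ on task $U$ is $\psi(U^\top\theta)$.
- **(F2)** $\min\psi=\mathcal E^\star<1/2$, and the minimizers are exactly the positive multiples of $h_\tau$.
- **(F3)** $h_\tau\notin\mathcal K_{r-1}(\Sigma,\mu)$.

**Optimal depth.** The worst-task excess error of $\Theta$ is
$$\mathcal X_N(\Theta)=\sup_{U\in\mathcal O(d)}\mathbb E\,\psi\big(U^\top\theta_\Theta(G_N^U)\big)-\mathcal E^\star.$$
A family of weights is *optimal* if $\liminf_{N\to\infty}\inf_\Theta\mathcal X_N(\Theta)=0$, with the infimum taken over the family. As in training, the weights may depend on $N$ but not on $U$. Let $L^\star$ be the least $L$ for which the family of all depth-$L$ weights is optimal. Kumano (2026) proved that $L^\star\le r$.

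### 3.2 Logarithmic Depth Suffices for Robust Bayes Optimality

**Theorem 3.2 (Logarithmic depth is sufficient).** *There is an absolute constant $C$ with the following property. Under Assumption 3.1, for every $L\ge C\log d$ there are depth-$L$ weights $\Theta_1,\Theta_2,\dots$ such that*
$$\mathcal X_N(\Theta_N)\le c/N\qquad\text{for all }N,$$
*where $c$ depends only on $d,\epsilon,\mu,\Sigma$.*

The first layer of the network turns the robust problem into ordinary least squares. The other layers form a general solver, which does not use the Gaussian model.

**Theorem 3.3 (Linear transformers are direct solvers).** *For every $d$ there is a depth $L=O(\log d)$ with the following property. Let $\mathcal G$ be a compact set of positive definite $n\times n$ matrices, and let $\eta>0$. There are depth-$L$ weights such that, for every $G=\begin{bmatrix}S&m\\m^\top&g\end{bmatrix}\in\mathcal G$, the recursion (1) gives*
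$$\big\|\operatorname{dir}\big(e_n^\top A^{(L)}\big)-\operatorname{dir}\big(m^\top S^{-1},\,-1\big)\big\|_2\le\eta.$$

Appendices A and B prove both theorems. We describe the three main steps here. After multiplying $A^{(\ell)}$ by $G^{1/2}$, the state becomes a list of $n$ row vectors. The goal is then to project the label row off the $d$ feature rows, up to a positive factor.

**Building an identity matrix.** A *dual pair* consists of two bases $F,F'$ of one subspace with $FF'^\top=\chi I$, where $\chi>0$ is an unknown scalar. It gives the projector $F'^\top F/\chi$ onto that subspace. It also lets attention multiply ordinary matrices, because $(MF)F'^\top(M'F)=\chi MM'F$.

**Enlarging the identity matrix.** To find a dual pair for $k$ rows, we pass to a Krylov basis and solve a Toeplitz system. After a geometric scaling of its rows, the reversed characteristic polynomial $p$ has a ratio $p(2t)/p(t)$ that is easy to compute. Recovering $p$ then requires only products of consecutive scalars. These fit into powers of matrices of size $O(k^{6/7})$, so a dual pair of that size suffices. Each level of the recursion costs $O(\log k)$ layers, and these costs form a geometric series.

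**Borrowing memory.** The computation needs spare rows. We shrink the data in a constant fraction of the rows until they are negligible and compute on top of them with invertible steps. After using the result, we run the steps backward, which restores the data exactly. A constant number of such block eliminations completes the projection.

### 3.3 Logarithmic Depth Is Necessary; Block-Selective Weights Need Linear Depth

**Theorem 3.4 (Logarithmic depth is necessary).** *Under Assumption 3.1, $L^\star\ge\log_3(2r+1)$.*

Together with the upper bounds, this gives
$$\log_3(2r+1)\le L^\star\le\min\{r,\lceil C\log d\rceil\}.$$
Hence $L^\star=\Theta(\log d)$ whenever $r$ is at least a fixed positive power of $d$. This includes Lebesgue-almost every $(\mu,\Sigma)$.

We next explain why the earlier construction is so much deeper. Slightly extending a term of Kumano (2026), we call weights *block-selective* if every layer has the form
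$$P=p_x\Pi_x+p_y\Pi_y,\qquad Q=q_x\Pi_x+q_y\Pi_y,\qquad p_xq_y=0.$$
The last condition says that the feature update does not read the labels. This family contains GD++ and the depth-$r$ construction of Kumano (2026, Lemma B.7).

**Theorem 3.5 (Block-selective weights need linear depth).** *Let $L\le(d-3)/2$.*

*(a) For almost every $(\mu,\Sigma)$ with $\Sigma\succ0$, and every $\epsilon$ allowed by Assumption 3.1, the block-selective family of depth $L$ is not optimal.*

*(b) For every $\eta>0$ there are $\mu$, $\Sigma$ and $\epsilon>0$ satisfying Assumption 3.1 such that $\mathcal E^\star\le\eta$, while for all large $N$ every block-selective transformer of depth $L$ has expected robust error at least $1/2-\eta$ on every task.*

Appendix C proves both lower bounds. For almost every mixture, depth $r$ is thus within a factor of about two of the best possible for block-selective weights. It is exponentially larger than the architecture requires.

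### 3.4 Adversarial Training at Logarithmic Depth

Our solver controls the direction of its output but not the length, so we train with a scale-invariant loss. Draw $T$ independent tasks from Haar measure, each with a context matrix $G_t$ and a fresh sample $(x_t,y_t)$. Let $\widehat\Theta$ be a measurable minimizer, over all depth-$L$ weights, of
$$\frac1T\sum_{t=1}^T\mathbb 1\Big\{\inf_{\|\Delta\|_2\le\epsilon\sqrt d}\,y_t\,\theta_\Theta(G_t)^\top(x_t+\Delta)\le0\Big\}.$$

**Theorem 3.6 (Zero-one adversarial training is consistent).** *Under the conditions of Theorem 3.2,*
$$\mathbb E\,\psi\big(U^\top\theta_{\widehat\Theta}(G_N^U)\big)-\mathcal E^\star\le C'\frac{Ld}{\sqrt T}+\frac cN.$$
*Here $C'$ is an absolute constant. The expectation is over the pretraining data, a fresh Haar-distributed task $U$ and its demonstrations.*

Appendix D contains the proof.

### 3.5 Comparison with Prior Work

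**Depth.** For almost every mixture, Theorem 3.2 lowers the depth in Kumano (2026) from $d$ to $O(\log d)$. The architecture, the rate $1/N$ and the uniformity over tasks are unchanged. The earlier construction has the advantage of using the same weights for all $N$.

**Conditioning and accuracy.** Theorem 3.3 replaces both terms of the bound $O(\log\kappa+\log\log(1/\eta))$ by $O(\log d)$. This is consistent with the $\Omega(\log\kappa)$ bound of Gatmiry et al. (2024), which rescales the input and tests the value of the prediction. That bound does not extend to the direction, which is all that classification needs.

## 4 Conclusion and Limitations

For almost every Gaussian mixture, the least depth of a robust Bayes optimal linear transformer is $\Theta(\log d)$. The linear depth of the earlier construction comes from its restricted weights.

The upper bound describes expressive power. Its absolute constant is very large, its weights grow without bound with $N$, and it relies on exact real arithmetic. We do not claim that gradient descent finds these weights. Theorem 3.6 concerns the zero-one loss and the average task, and we do not know whether convex surrogate losses are consistent at this depth. We also leave open the optimal depth when $r=d^{o(1)}$, and whether Theorem 3.5 holds without the condition $p_xq_y=0$.

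## A Dual Pairs in Logarithmically Many Steps

In this appendix we assume that spare rows are available. A matrix is viewed as a list of row vectors, and *constant* means independent of the input.

### A.1 Programs and Krylov bases

A *program* of width $s$ and length $\ell$ has a read-only input $X\in\mathbb R^{k\times n}$ and a workspace $R\in\mathbb R^{s\times n}$, initially zero. It performs $\ell$ steps
$$R\leftarrow\operatorname{step}(R,X):=W_0\tilde R+W_1\tilde R\tilde R^\top W_2\tilde R,\qquad\tilde R=\begin{bmatrix}R\\X\end{bmatrix},\tag{A1}$$
where the constant matrices $W_0,W_1,W_2$ may change from step to step. One step can copy, erase or linearly recombine rows. It can also write a product $AB^\top D$, where $A,B,D$ are constant linear images of $\tilde R$, while keeping the other rows.

Fix a compact set $\mathcal C$ of inputs of rank $k$. A function on $\mathcal C$ is *computable* in width $s$ and length $\ell$ if it is a uniform limit of final workspaces of such programs. Steps are uniformly continuous on bounded sets, so applying a step to a computable function adds one to its length. Uniform limits preserve width and length. We may therefore take limits in the middle of a computation.

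We call a computation *cheap* if it uses $O(k)$ rows and $O(\log 2k)$ steps, with absolute implied constants.

**Lemma A.1 (Krylov rows).** *Given a row $u$ and matrices $A,B$ with the same number $O(k)$ of rows, computing $u(B^\top A)^j$ for $0\le j\le k$ is cheap.*

*Proof.* Set $A_{(0)}=A$ and $A_{(i+1)}=A_{(i)}B^\top A_{(i)}$. Then $B^\top A_{(i)}=(B^\top A)^{2^i}$. If $Y$ lists the first $2^i$ desired rows, then $YB^\top A_{(i)}$ lists the next $2^i$. ∎

**Lemma A.2 (A uniform cyclic vector).** *There are a constant positive diagonal matrix $\Lambda$ and a constant row $g$ with the following property. For every $X\in\mathcal C$, if $K=X^\top\Lambda X$ and $u=gX$, then $u,uK,\dots,uK^{k-1}$ is a basis of the row space of $X$.*

*Proof.* Let $x_1,\dots,x_k$ be the rows of $X$, and let $q_1,\dots,q_k$ be their Gram–Schmidt orthonormalization. All estimates below are uniform on $\mathcal C$.

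For $u=\sum_i\gamma^ix_i$ we have $\langle u,q_j\rangle=\gamma^j(\langle x_j,q_j\rangle+O(\gamma))$. Fix $\gamma>0$ so small that these numbers are bounded away from zero.

Take $K=\sum_i\delta^ix_i^\top x_i$ and let $\delta\to0^+$. By the Cauchy–Binet formula, $\delta^{-j(j+1)/2}\wedge^jK$ converges to the rank-one operator $\omega_j^\top\omega_j$, where $\omega_j=x_1\wedge\dots\wedge x_j\ne0$. The product of the $j$ largest eigenvalues of $K$ is therefore asymptotic to $\delta^{j(j+1)/2}\|\omega_j\|_2^2$, and the span of their eigenvectors converges to $\operatorname{span}(x_1,\dots,x_j)$.

Hence the $j$-th eigenvalue has order $\delta^j$, and its unit eigenvector converges to $q_j$ up to sign. For small $\delta$, the $k$ positive eigenvalues are distinct and $u$ has a nonzero component along each of their eigenvectors. The Vandermonde determinant gives the claim. ∎

### A.2 Many products from a small identity matrix

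Let $w$ be the least multiple of $3$ with $w^7\ge3(k+1)$, and put $k'=6w^6$. Then $w^7=O(k)$ and $k'=O(k^{6/7})$.

**Lemma A.3 (Window products).** *Suppose that $k'\le k$ and that the workspace holds $F,F'$ with $FF'^\top=\chi I_{k'}$. Let $f$ be the first row of $F$. Given the rows $\xi_1f,\dots,\xi_{2k}f$ for scalars $\xi_i$, it is cheap to compute*
$$\chi^e\,\xi_{j+1}\xi_{j+2}\cdots\xi_{j+k}\,f\qquad(0\le j\le k),$$
*where the integer $e$ depends only on $k$.*

*Proof.* **Stored matrices.** A matrix $M$ with $k'$ columns is *stored with exponent $e$* if the workspace holds $\chi^eMF$. A column of scalars is stored as the first column of an otherwise zero matrix. Constant matrices and the column $(1,\xi_1,\dots,\xi_{2k})$ can be stored with exponent $0$.

In one step we can multiply a stored matrix on the left by a constant matrix, or add two stored matrices of equal exponent. If $M,M'$ have exponents $e,e'$ and $M'$ is square, then one step stores $MM'$ with exponent $e+e'+1$, because $(MF)F'^\top(M'F)=\chi MM'F$.

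Two stored columns that each contain the entry $1$ can be concatenated. Indeed, each supplies a stored copy of $e_1e_1^\top$. Multiplying each column by the copy supplied by the other makes their exponents equal.

**Moving entries.** It is cheap to shift each of $O(k)$ stored rows cyclically by its own prescribed amount. For each binary digit, let the diagonal 0/1 matrix $E$ select the rows whose shift has that digit, and let $\Pi$ be the corresponding cyclic permutation matrix. Replace $M$ by $(EM)\Pi+((I-E)M)I_{k'}$. We compute both summands as products, so their exponents agree.

We can now place the entries of a column of length $O(k)$ at prescribed distinct positions of a $k'\times k'$ matrix. Shift each entry to its target column, and then move it to its target row by a constant left multiplication. Conversely, we can collect $O(k)$ prescribed entries into a column. Copy the required rows, shift the required entries to the first column, and multiply on the right by $e_1e_1^\top$.

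**Products along unique paths.** Consider a fixed directed acyclic graph with at most $k'$ vertices and $O(k)$ edges. Suppose that its edge weights are entries of a stored column containing $1$. Form $I+\Omega$, where $\Omega$ is the weighted adjacency matrix. By repeated squaring, compute $(I+\Omega)^q$, where $q$ is the least power of two with $q\ge k'$.

If exactly one path leads from $a$ to $b$ and it has $l\ge0$ edges, the $(a,b)$ entry is $\binom ql$ times the product of its weights. Thus it is cheap to store the products along any $O(k)$ such paths, including the empty product $1$.

**A graph with many unique paths.** Take as vertices the integer points $(l,a_1,a_2)$ with $0\le l\le w$, $0\le a_1<2w^2$ and $0\le a_2<2w^3$. There are $4w^5(w+1)\le k'$ of them. For all integers $0\le a_1<w^2$, $0\le a_2<w^3$ and $0\le b<w$, add the directed path
$$(l,\ a_1+lb,\ a_2+lb^2),\qquad l=0,\dots,w,$$
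which we call a *track*. An edge determines $b$ and then $(a_1,a_2)$. We therefore have $w^6$ edge-disjoint tracks of $w$ edges each.

Every segment of a track is the only path between its endpoints. To see this, suppose that the segment has $l$ edges. Any path with the same endpoints has $l$ edges, with parameters $b_1,\dots,b_l$ satisfying $\sum b_i=lb$ and $\sum b_i^2=lb^2$. Then $\sum(b_i-b)^2=0$.

**Three rounds.** Pad the sequence $\xi$ with ones to length $w^7$, and split it into $w^6$ consecutive groups of length $w$. Since $k>w$, each desired window consists of a suffix of a group, a run of whole groups and a prefix of a group. Some of these pieces may be empty.

1. Write the groups along the tracks, and compute the products of all their prefixes and suffixes.
2. Write the $w^6$ group products along a single path, and compute the $k+1$ required products over runs.
3. Write the three factors of each window on three consecutive edges of a track, and compute their product. There is room for $w^7/3\ge k+1$ triples. Unused edges get weight $1$.

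Each round is cheap, and all exponents depend only on $k$. ∎

### A.3 The recursion

A *dual pair* for $X$ consists of two $k\times n$ matrices $F,F'$ whose rows lie in the row space of $X$ and which satisfy $FF'^\top=\chi I_k$. The scalar $\chi>0$ may depend on $X$.

**Proposition A.4 (Dual pairs are cheap).** *There is an absolute integer $c_0$ such that, for every $k$, $n$ and $\mathcal C$, a dual pair for $X$ is computable in width $c_0k$ and length at most $c_0\log2k$.*

*Proof.* Fix an absolute constant $k_0$ such that $k'\le k^{7/8}$ for all $k\ge k_0$.

**Base case.** For $k<k_0$, the updates $x\leftarrow\langle q,q\rangle x-\langle x,q\rangle q$ produce an orthogonal basis $q_1,\dots,q_k$ in a bounded number of steps. Let the rows of $F'$ be $q_i$, and let the rows of $F$ be $q_i\prod_{j\ne i}\|q_j\|_2^2$.

Now let $k\ge k_0$. Recursively compute a dual pair for the first $k'$ rows of $X$, and erase everything else. Denote its scalar by $\chi_0$ and its first row by $f$.

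**A scaled Toeplitz matrix.** Take $K$ and $u$ from Lemma A.2, and compute $v_j=uK^j$ for $0\le j\le k$ by Lemma A.1. Let $A$ have rows $2^iv_i$ and let $B$ have rows $v_{k-i}$, for $0\le i\le k$. Since $K$ is symmetric, $\Gamma=AB^\top$ has entries
$$\Gamma_{ij}=2^i\,uK^{k+i-j}u^\top.$$
Let $A_0,B_0$ consist of the first $k$ rows of $A,B$. Both are bases of the row space of $X$, because $K$ is invertible on that space. Hence the leading $k\times k$ block $\Gamma_0=A_0B_0^\top$ of $\Gamma$ is invertible. The trailing $k\times k$ block is $2\Gamma_0$.

Put $p(t)=\det(I-t\Gamma_0)=\sum_{l=0}^kp_lt^l$. Cramer's rule gives
$$\alpha(t):=[(I-t\Gamma)^{-1}]_{00}=\frac{p(2t)}{\det(I-t\Gamma)},\qquad\beta(t):=[(I-t\Gamma)^{-1}]_{kk}=\frac{p(t)}{\det(I-t\Gamma)}.\tag{A2}$$

**The coefficients of $p$.** The Taylor coefficients of $\alpha$ and $\beta$ are $(\Gamma^l)_{00}$ and $(\Gamma^l)_{kk}$. For $l\ge1$ we have $\Gamma^l=A(B^\top A)^{l-1}B^\top$. For each $i\in\{0,k\}$, Lemma A.1 and one further product therefore give the rows $(\Gamma^l)_{ii}f$ for $0\le l\le k$.

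Let $\tilde\alpha,\tilde\beta$ be the Taylor polynomials of degree $k$. For a constant $\delta>0$, put $t_i=2^i\delta$ and
$$\xi=\big(\tilde\beta(t_0),\dots,\tilde\beta(t_{k-1}),\ \tilde\alpha(t_0),\dots,\tilde\alpha(t_{k-1})\big).$$
A constant linear map gives the rows $\xi_if$. Lemma A.3 then gives the rows $\chi_0^e\pi_jf$ for $0\le j\le k$, where
$$\pi_j=\prod_{0\le i<j}\tilde\alpha(t_i)\prod_{j\le i<k}\tilde\beta(t_i).$$
Replacing $\tilde\alpha,\tilde\beta$ by $\alpha,\beta$ changes $\pi_j$ by $O(\delta^{k+1})$ as $\delta\to0$, uniformly on $\mathcal C$. By (A2), $\alpha(t_i)/\beta(t_i)=p(t_{i+1})/p(t_i)$. The product telescopes, and we obtain
$$\pi_j=\omega\,p(2^j\delta)+O(\delta^{k+1}),\qquad\omega=\frac{\prod_{i<k}\beta(t_i)}{p(t_0)}=1+O(\delta).$$
Apply the inverse of the Vandermonde matrix $(2^{jl})_{0\le j,l\le k}$, and divide row $l$ by $\delta^l$. The result is $\chi_0^e(p_l+O(\delta))f$. Erase the other rows that depend on $\delta$, and let $\delta\to0$. The rows $\chi_0^ep_lf$ are now available exactly.

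**One dual vector.** By Lemma A.1, compute the rows $y_l=v_0(B_0^\top A_0)^{k-1-l}$ for $0\le l<k$. One product gives
$$z=\sum_{l<k}\langle f,\chi_0^ep_lf\rangle\,y_l=\lambda\sum_{l<k}p_ly_l,\qquad\lambda=\chi_0^e\|f\|_2^2>0.$$
The Cayley–Hamilton theorem gives $\sum_{l<k}p_l\Gamma_0^{k-l}=-p_kI$, and $p_k\ne0$ because $\Gamma_0$ is invertible. Since $v_0$ is the first row of $A_0$, it follows that $zB_0^\top=-\lambda p_k(1,0,\dots,0)$. In other words,
$$\langle z,v_k\rangle\ne0,\qquad\langle z,v_j\rangle=0\quad(1\le j<k).$$

**The dual pair.** Compute the matrix $F$ with rows $zK^i$ for $0\le i<k$, and set $F'=B_0$. Then $(FF'^\top)_{ij}=zK^{k+i-j}u^\top$. This matrix is lower triangular and Toeplitz, with nonzero diagonal. It therefore equals $\phi(J)$, where $J$ is the nilpotent lower shift and $\phi$ is a polynomial with $\phi(0)\ne0$.

Suppose that $FF'^\top=\phi(J^a)$, and let $E=\operatorname{diag}\big((-1)^{\lfloor i/a\rfloor}\big)_{0\le i<k}$. Then $EJ^aE=-J^a$. The single step $F\leftarrow(EF)F'^\top(EF)$ changes $FF'^\top$ to $\phi(-J^a)\phi(J^a)$. This is a polynomial in $J^{2a}$ with constant term $\phi(0)^2>0$. After $\lceil\log_2k\rceil$ such steps, $FF'^\top$ is a positive multiple of $I_k$. All rows remain in the row space of $X$.

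**Cost.** Apart from the recursive call, we used at most $c_1k$ rows and $c_1\log k$ steps, where $c_1$ is absolute. The recursive call uses the same workspace. Since $\log k'\le\frac78\log k$, the total length is at most $8c_1\log k+O(1)$. ∎

## B Elimination Without Spare Rows: Proofs of Theorems 3.2 and 3.3

### B.1 Reachable states

For $G\succ0$, write $Z=A^{(\ell)}G^{1/2}\in\mathbb R^{n\times n}$. By (1), a layer acts on $Z$ as
$$\mathcal T_{P,Q}(Z)=Z+PZZ^\top QZ.$$
Fix the compact set $\mathcal G$. A matrix-valued function on $\mathcal G$ is *$L$-reachable* if it is a uniform limit of functions
$$G\mapsto W\cdot(\mathcal T_{P_L,Q_L}\circ\dots\circ\mathcal T_{P_1,Q_1})(G^{1/2})$$
with constant $W\in\mathbb R^{n\times n}$. By density, we may take $W$ invertible. We use three rules.

1. Constant linear maps on the rows and uniform limits cost no layers.
2. Adding an expression $PZZ^\top QZ$ to a reachable state $Z$ costs one layer. This follows from $\mathcal T_{P,Q}(WZ)=W\,\mathcal T_{W^{-1}PW,\;W^\top QW}(Z)$ and continuity.
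3. Overwriting a block of rows by such a cubic expression costs one layer. Add $\zeta^{-1}$ times the expression to the block, multiply the block by $\zeta$, and let $\zeta\to0$.

Let $F,F'$ have $k$ rows each, let $Y$ have $j\le k$ rows, and let $E=[I_j\ \ 0]\in\mathbb R^{j\times k}$. Define
$$\operatorname{Elim}(Y;F,F')=(EF)(EF')^\top Y-YF'^\top F.$$
If $(F,F')$ is a dual pair for $X$, then $F'^\top F/\chi$ fixes the rows of $F$ and annihilates their orthogonal complement. It is thus the orthogonal projector $\Pi_X$ onto the row space of $X$, and
$$\operatorname{Elim}(Y;F,F')=\chi\,Y(I-\Pi_X).\tag{B1}$$

**Lemma B.1 (Elimination in two layers).** *Let $F,F',Y$ be blocks of a reachable state, with $Y$ disjoint from the other two. Replacing $Y$ by $\operatorname{Elim}(Y;F,F')$ costs two layers.*

*Proof.* By rule 3, overwrite $Y$ with
$$(EF+\zeta Y)\big\{(EF')^\top Y-\zeta^{-1}F'^\top F\big\}.$$
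This is allowed because the first factor is linear in $Z$ and the second has the form $Z^\top QZ$. By rule 2, add $\zeta^{-1}EFF'^\top F$. In terms of the original $Y$, the block now equals $\operatorname{Elim}(Y;F,F')+\zeta Y(EF')^\top Y$. Let $\zeta\to0$. ∎

**Lemma B.2 (Borrowing rows).** *Let a reachable state contain disjoint blocks $X,Y,R,R'$. Suppose that $X$ has $k$ rows and rank $k$ on all of $\mathcal G$, that $Y$ has at most $k$ rows, and that $R,R'$ have $c_0k$ rows each. With $O(\log2k)$ more layers, we can replace $Y$ by $\chi Y(I-\Pi_X)$ for a continuous $\chi>0$, leaving all other rows unchanged.*

*Proof.* The values of $X$ form a compact set of matrices of rank $k$. Fix one of the programs that approximate the dual pair of Proposition A.4 on this set. Let its steps be $\operatorname{step}_1,\dots,\operatorname{step}_\ell$, and let its output be $(\tilde F,\tilde F')$.

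For a constant $\zeta\ne0$, multiply $R$ by $\zeta$. Then, for $i=1,\dots,\ell$, apply
$$(R,R')\mapsto\big(\zeta R'+\operatorname{step}_i(R,X),\ R\big).\tag{B2}$$
This map has the inverse
$$(R,R')\mapsto\big(R',\ \zeta^{-1}\{R-\operatorname{step}_i(R',X)\}\big).$$
By (A1), each of the two maps adds one cubic expression to a block and then applies a constant linear map. Each therefore costs one layer.

After the $\ell$ forward steps, apply Lemma B.1 to $Y$, using the rows of $R$ that hold the program's output. Then apply the inverse steps in reverse order, and divide $R$ by $\zeta$. These steps do not read $Y$, and Lemma B.1 changes only $Y$. Hence $R$ and $R'$ are restored exactly, for every $\zeta$. The total cost is $2\ell+2$ layers.

Now let $\zeta\to0$. By induction on $i$ in (B2), both borrowed blocks stay bounded during the forward pass, and $R$ converges uniformly to the program's workspace after step $i$. The final value of $Y$ thus converges uniformly to $\operatorname{Elim}(Y;\tilde F,\tilde F')$. Take a second limit, over the approximating programs, and use (B1). ∎

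### B.2 Proof of Theorem 3.3

**Block elimination.** Let $k=\lfloor d/(2c_0+2)\rfloor$, and first suppose that $k\ge1$. Split the $d$ feature rows into $O(1)$ blocks of $k$ rows, the last of which may be smaller. Append the label row as a final block. At least $2c_0k$ rows lie outside any two blocks.

Take each feature block $X$ in order, and apply Lemma B.2 to $X$ and each later block $Y$. Each application multiplies $Y$ by a positive scalar and adds combinations of earlier feature rows. The state therefore remains invertible, and the span of the feature rows is unchanged. The whole procedure is block Gram–Schmidt orthogonalization, and it costs $L'=O(\log d)$ layers.

If $k=0$, then $d$ is bounded. In this case use blocks of one row and apply Lemma B.1 with $F=F'=X$.

In both cases, the last row $\rho$ of the resulting state is a positive multiple of the component of the original label row orthogonal to the original feature rows. This component is $(-m^\top S^{-1},1)G^{1/2}$.

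**Readout.** By the definition of reachability, there are an actual depth-$L'$ network with final state $Z$ and a constant vector $w$ such that $\rho'=w^\top Z$ is uniformly as close to $\rho$ as we wish. Append the layer $P=-\lambda e_nw^\top$, $Q=ww^\top$. The last row becomes
$$e_n^\top Z-\lambda\|\rho'\|_2^2\,\rho'.$$
The continuous function $\rho$ does not vanish on $\mathcal G$. Taking $\rho'$ close to $\rho$ and then $\lambda$ large makes the direction of the last row uniformly close to that of $-\rho$. Multiplying on the right by $G^{-1/2}$ gives the theorem, because $G^{\pm1/2}$ are bounded on $\mathcal G$. ∎

### B.3 Proof of Theorem 3.2

**One layer accounts for the attack.** Put $\nu=1/(1+\mu^\top h_\tau)>0$. From $\Sigma h_\tau=\mu-\tau h_\tau$ we get
$$(S_\star+\tau I_d)h_\tau=\mu/\nu.\tag{B3}$$
If $\tau=0$, give the first layer zero weights. If $\tau>0$, take $P_1=\Pi_x$ and $Q_1=\tau^{-1}\Pi_x-\nu^{-1}\Pi_y$, so that
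$$A^{(1)}=\begin{bmatrix}I_d+S/\tau&-m/\nu\\0&1\end{bmatrix}.$$
In both cases $A^{(1)}$ is invertible for $G\succ0$. At $G=G_\star$ we have $A^{(1)}(\tau h_\tau;1)=e_n$, by (B3).

The remaining layers see the matrix $H(G)=A^{(1)}GA^{(1)\top}$. By (1), the transformation of the whole network is their transformation multiplied on the right by $A^{(1)}$. Write the blocks of $H$ as $H_{xx},H_{yx},H_{yy}$. If the remaining layers are those of Theorem 3.3, the direction of the last row approximates that of
$$\rho(G)=(H_{yx}H_{xx}^{-1},\,-1)\,A^{(1)}.$$
Let $\phi(G)\in\mathbb R^d$ consist of the first $d$ entries of $\rho(G)$. The map $\phi$ is smooth on positive definite matrices, and $\phi(G^U)=U\phi(G)$.

**The population direction.** The row $\rho(G)\,GA^{(1)\top}=(H_{yx}H_{xx}^{-1},-1)H$ is a negative multiple of $e_n^\top$, since the Schur complement of $H_{xx}$ is positive. On the other hand, (B3) gives
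$$(\nu h_\tau^\top,-1)\,G_\star=-\nu\,(\tau h_\tau^\top,1),\qquad\text{so}\qquad(\nu h_\tau^\top,-1)\,G_\star A^{(1)\top}=-\nu e_n^\top.$$
Since $G_\star A^{(1)\top}$ is invertible, $\rho(G_\star)$ is a positive multiple of $(\nu h_\tau^\top,-1)$. Hence $\phi(G_\star)$ is a positive multiple of $h_\tau$.

**Finite contexts.** Choose a closed ball $\mathcal U$ of positive definite matrices around $G_\star$ on which $\phi$ does not vanish. The function $\psi\circ\phi$ is smooth on $\mathcal U$, and by (F2) it is minimized at $G_\star$. Taylor's theorem gives a constant $c_2$ with
$$\psi(\phi(G))-\mathcal E^\star\le c_2\|G-G_\star\|_{\rm F}^2\qquad(G\in\mathcal U).$$
Apply Theorem 3.3 to the compact set $\{H(G^U):G\in\mathcal U,\ U\in\mathcal O(d)\}$. As $\eta\to0$, the direction of $U^\top\theta_\Theta(G^U)$ converges to that of $\phi(G)$, uniformly in $G\in\mathcal U$ and $U$. Choose $\Theta_N$ so that their values of $\psi$ differ by at most $1/N$. Then
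$$\mathcal X_N(\Theta_N)\le\frac1N+c_2\,\mathbb E\|G_N-G_\star\|_{\rm F}^2+\mathbb P(G_N\notin\mathcal U)=O(1/N),$$
by Chebyshev's inequality. Layers with zero weights extend the network to any larger depth. ∎

## C Lower Bounds: Proofs of Theorems 3.4 and 3.5

### C.1 Proof of Theorem 3.4

Suppose that $D:=(3^L-1)/2<r$. We show that the family of all depth-$L$ weights is not optimal.

**Averaging over tasks.** In (1), a layer takes degree $j$ in $G$ to degree at most $3j+1$. Thus $\theta_\Theta$ has degree at most $D$ in $(S,m)$. The Haar average $\bar\theta(G)=\mathbb E_U[U^\top\theta_\Theta(G^U)]$ has the same degree bound and satisfies $\bar\theta(G^U)=U\bar\theta(G)$.

The first fundamental theorem for the orthogonal group (Procesi, 1976) says that the polynomial invariants of a symmetric matrix $S$ and vectors $m,z$ are generated by $\operatorname{tr}S^i$, $m^\top S^im$, $z^\top S^im$ and $z^\top S^iz$. The invariant $z^\top\bar\theta(G)$ is linear in $z$ and has degree at most $D$ in $(S,m)$. Therefore
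$$\bar\theta(G)\in\mathcal K_D(S,m).\tag{C1}$$

**A uniform gap.** We claim that there are $c_3>0$ and a neighborhood $\mathcal U$ of $G_\star$ such that
$$\mathbb E_U\,\psi\big(U^\top\theta_\Theta(G^U)\big)\ge\mathcal E^\star+c_3$$
for all $\Theta$ and all context matrices $G\in\mathcal U$.

Suppose not. Then there are weights $\Theta_j$ and context matrices $G_{(j)}\to G_\star$ for which $\varphi_j(U)=U^\top\theta_{\Theta_j}(G_{(j)}^U)$ satisfies $\mathbb E_U\psi(\varphi_j(U))\to\mathcal E^\star$. The maps $\varphi_j$ lie in the finite-dimensional space of polynomial maps of degree at most $2D+1$ on $\mathcal O(d)$. They are nonzero for large $j$, since $\psi(0)=1$. Rescale them to have supremum norm one, which does not change $\psi$. Then pass to a subsequence that converges uniformly to some $\varphi\ne0$.

By Fatou's lemma and (F2), $\varphi(U)$ is a nonnegative multiple of $h_\tau$ for almost every $U$. Hence $\mathbb E_U\varphi(U)$ is a positive multiple of $h_\tau$.

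The vectors $\mu,S_\star\mu,\dots,S_\star^{D-1}\mu$ are linearly independent, so (C1) passes to the limit. This gives $h_\tau\in\mathcal K_D(S_\star,\mu)=\mathcal K_D(\Sigma,\mu)$, which contradicts (F3). The claim follows.

Finally, $\inf_\Theta\mathcal X_N(\Theta)\ge c_3\,\mathbb P(G_N\in\mathcal U)\to c_3$. ∎

### C.2 Proof of Theorem 3.5

We use standard facts about semialgebraic sets (Bochnak et al., 1998). Closures and semialgebraic images do not increase dimension, and a semialgebraic map with finite fibers does not decrease it.

**Lemma C.1 (Few filters).** *There is a compact semialgebraic set $\mathcal B$ of nonzero univariate polynomials of bounded degree, with $\dim\mathcal B\le2L$, such that the following holds. For all block-selective weights of depth $L$, all $G$ and all $U$, the vector $U^\top\theta_\Theta(G^U)$ is a nonnegative multiple of $b(S)m$ for some $b\in\mathcal B$.*

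*Proof.* The weights commute with $\operatorname{diag}(U,1)$, so we may take $U=I_d$. Induction in (1) shows that
$$A^{(\ell)}=\begin{bmatrix}a(S)&0\\m^\top b(S)&\gamma\end{bmatrix}$$
for polynomials $a(s),b(s)$ and a scalar $\gamma$. They start from $(1,0,1)$ and are updated by
$$(a,b,\gamma)\leftarrow\big(a+t_1sa^3,\ \ t_3b+t_2a^2(\gamma+sb),\ \ t_3\gamma\big),$$
where
$$t_1=p_xq_x,\qquad t_2=p_yq_x,\qquad t_3=1+p_yq_y\,[A^{(\ell-1)}GA^{(\ell-1)\top}]_{nn}.$$
Since $p_xq_y=0$, each layer has $t_1=0$ or $t_3=1$. The final $b$ therefore lies in the union of the images of $2^L$ polynomial maps on $\mathbb R^{2L}$. This union does not depend on $G$. Normalize its nonzero members to have coefficient vectors of length one, and take the closure. ∎

Suppose that $b(S_\star)\mu\ne0$ for all $b\in\mathcal B$. Then $\min_{b\in\mathcal B}\psi(b(S)m)$ is continuous near $G_\star$. Since $G_N\to G_\star$ in probability, Lemma C.1 gives
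$$\liminf_{N\to\infty}\ \inf_{\Theta,\,U}\ \mathbb E\,\psi\big(U^\top\theta_\Theta(G_N^U)\big)\ge\min_{b\in\mathcal B}\psi\big(b(S_\star)\mu\big),\tag{C2}$$
where $\Theta$ ranges over block-selective weights of depth $L$.

**Part (a).** Consider the tuples $(b,t,c,s_1,\dots,s_d)\in\mathcal B\times\mathbb R^{d+2}$ satisfying $(s_i+t)b(s_i)=c$ for all $i$. The polynomial $(s+t)b(s)-c$ is nonconstant, so each $(b,t,c)$ admits finitely many $(s_1,\dots,s_d)$. The set $\mathcal Z\subset\mathbb R^d$ of all such $(s_1,\dots,s_d)$ thus has dimension at most $2L+2<d$, and it is a null set.

The map $(\mu,\Sigma)\mapsto(\mu,S_\star)$ preserves Lebesgue measure. For almost every $(\mu,\Sigma)$, the eigenvalues of $S_\star$ are therefore distinct and form a tuple outside $\mathcal Z$, and $\mu$ has a nonzero component along every eigenvector.

For such a pair, no equation $b(S_\star)\mu=c(S_\star+\tau I_d)^{-1}\mu$ can hold with $b\in\mathcal B$, $c\in\mathbb R$ and $\tau\ge0$. By (B3), $b(S_\star)\mu$ is never zero and never a multiple of $h_\tau$. By (F2) and compactness, the right side of (C2) exceeds $\mathcal E^\star$.

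**Part (b).** The tuples $(\lambda_2,\dots,\lambda_d)$ whose entries are all roots of a single $b\in\mathcal B$ form a set of dimension at most $2L<d-1$. Choose a tuple in $(1,2)^{d-1}$ outside this set. By compactness, there is $c_4>0$ with $\max_i|b(\lambda_i)|\ge c_4$ for all $b\in\mathcal B$.

Fix $M>0$ with $\Phi(-M/2)\le\eta$, and let $\mathbf 1$ be the all-ones vector. For $\sigma>0$, set
$$\mu=\sigma M\mathbf 1,\qquad\Sigma=\operatorname{diag}(\sigma^2,\lambda_2,\dots,\lambda_d),\qquad\epsilon\sqrt d=\sigma M/2.$$
Assumption 3.1 holds, and $\mathcal E^\star\le\psi(e_1)=\Phi(-M/2)\le\eta$.

As $\sigma\to0$, the vector $v=b(S_\star)\mathbf 1$ converges to $(b(0),b(\lambda_2),\dots,b(\lambda_d))$, uniformly over $\mathcal B$. For small $\sigma$ we thus have $v^\top\Sigma v\ge c_4^2/4$, while $\mu^\top v-\epsilon\sqrt d\,\|v\|_2=O(\sigma)$. Hence $\psi(b(S_\star)\mu)=\psi(v)\to1/2$ uniformly over $\mathcal B$. Fix $\sigma$ so small that the right side of (C2) exceeds $1/2-\eta$. ∎

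## D Adversarial Training: Proof of Theorem 3.6

Put $z=yx$ and $\theta=\theta_\Theta(G)$. The loss on the example $(G,z)$ equals one exactly when
$$\theta^\top z\le0\qquad\text{or}\qquad(\theta^\top z)^2\le\epsilon^2d\,\|\theta\|_2^2.$$
By (1), $\theta$ has total degree at most $3(3^L-1)/2$ in $(\Theta,G)$. Both inequalities therefore have degree at most $3^{L+1}$.

Goldberg and Jerrum (1995, Theorem 2.2) proved the following bound. If a class of sets has $p$ real parameters, and membership is a Boolean combination of $s$ polynomial inequalities of degree at most $\delta$ in the parameters and the point, then its VC dimension is at most $2p\log_2(8e\delta s)$. With $p=2L(d+1)^2$, our loss class has VC dimension $V=O(L^2d^2)$.

For a class of VC dimension $V$, the expected uniform deviation between empirical and true probabilities over $T$ independent samples is $O(\sqrt{V/T})$, with an absolute constant (Vershynin, 2018, Theorem 8.3.23).

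By (F1), the population risk of $\Theta$ is $\mathbb E\,\psi(U^\top\theta_\Theta(G_N^U))$ with $U$ drawn from Haar measure. For the weights $\Theta_N$ of Theorem 3.2, it is at most $\mathcal E^\star+c/N$. The population risk of $\widehat\Theta$ exceeds that of $\Theta_N$ by at most twice the uniform deviation. Taking expectations completes the proof. ∎
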